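# An elementary proof of smoothness in cooperative communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal plans for cooperative communication are limits of Sinkhorn scaling. Wang, Wang, Paranamana and Shafto showed that, for a fixed pattern of zeros, these limits depend smoothly on the shared matrix and the priors. Their proof applies the implicit function theorem to a dual optimization problem. We give a direct proof from one elementary inequality: two scalings of a matrix differ in each entry by at most half the $\ell^1$ distance between their marginals. Smoothness then follows from $e^z=1+z+O(z^2)$ and linear algebra, without the implicit or inverse function theorem. The proof covers every pattern and bounds the error of the linear approximation explicitly.

## 1 Introduction

In the theory of Wang et al. [2020], a teacher and a learner compute communication plans from their *common ground*. This consists of a non-negative matrix $M$ relating data to hypotheses, and priors $\mathbf r$ and $\mathbf c$ on the two spaces. The optimal plan $\Phi(M,\mathbf r,\mathbf c)$ is obtained by Sinkhorn scaling. The main theorem of that paper (Theorem 5, in general form in their Section E.1) states that $\Phi$ is $C^\infty$. It allows agents to correct a plan to first order when they discover an error in their common ground.

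The usual proofs of such results describe the plan by nonlinear equations and invoke a general theorem to solve them locally [Luise et al., 2018, Wang et al., 2020, Eisenberger et al., 2022]. For matrix scaling, this step can be avoided. A scaling with nearly correct marginals is always close to the optimal plan, so it is enough to write down one whose marginals are correct to first order.

Section 2 fixes notation and reviews existing proofs. Section 3 states the inequality, the smoothness theorem and the gradient formula. The Supplementary Text contains complete proofs, which rely on no cited result.

## 2 Smoothness as a problem of matrix scaling

### 2.1 Background on Sinkhorn scaling

**Patterns.** Fix a *pattern*, that is, a set $\mathfrak P\subseteq\{1,\dots,n\}\times\{1,\dots,m\}$ meeting every row and column. Let $\mathbb R^{\mathfrak P}$ be the space of real matrices vanishing outside $\mathfrak P$, and let $\mathcal M$ be the open cone of those that are positive on $\mathfrak P$. *All products, quotients, powers, exponentials and logarithms of such matrices are taken entrywise on $\mathfrak P$.* The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are also entrywise.

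**Marginals and scalings.** Let $A:\mathbb R^{\mathfrak P}\to\mathbb R^{n+m}$ be the linear map listing the row and column sums of a matrix. Put
$$
W=\operatorname{im}A,\qquad V=\operatorname{im}A^{\top}=\{(a_i+b_j)_{(i,j)\in\mathfrak P}: a\in\mathbb R^n,\ b\in\mathbb R^m\}.
$$
Both spaces have dimension $\operatorname{rank}A$. A **scaling** of $K\in\mathcal M$ is a matrix $Ke^{v}$ with $v\in V$. Equivalently, it is obtained by multiplying the rows and columns of $K$ by positive numbers.

The set of admissible marginals $q=(\mathbf r,\mathbf c)$ is $\mathfrak D=A(\mathcal M)$. It is open in $W$, because a linear surjection is an open map. Derivatives in $q$ are taken in $W$.

**The Sinkhorn map.** *Sinkhorn scaling* alternately normalizes the rows of a matrix to have sums $\mathbf r$ and its columns to have sums $\mathbf c$. For fixed $\lambda>0$, we write $\Phi(M,q)$ for the limit of this process started at $M^{\lambda}$.

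### 2.2 Existing proofs of smoothness

**Optimality conditions.** Luise et al. [2018] prove smoothness in the marginals by applying the implicit function theorem to the dual of entropic optimal transport. Wang et al. [2020] extend this argument to $M$ and to patterns. Eisenberger et al. [2022] use the Karush–Kuhn–Tucker system instead.

These proofs fix one dual variable to make a Jacobian invertible. A disconnected pattern, such as that of the $2\times2$ identity matrix, needs one such normalization per component. This adjustment is missing from the proof of Wang et al. [2020].

**Mixed parametrization.** The shortest earlier route known to us comes from exponential families [Barndorff-Nielsen, 1978, Bergsma and Rudas, 2002]. One shows that $P\mapsto(AP,\ \log P \bmod V)$ is injective, shows that its derivative is invertible, and applies the $C^\infty$ inverse function theorem. This is brief because that theorem supplies the nonlinear analysis. Here one inequality replaces both verifications and the theorem itself. Table 1 summarizes the comparison.

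**Table 1:** What each proof needs once the scaling is known to exist.

| Approach | Facts to verify | General tool |
|---|---|---|
| Optimality conditions | The plan solves them; the normalized Jacobian is invertible | Implicit function theorem |
| Mixed parametrization | The map is injective; its derivative is invertible | Inverse function theorem |
| This paper | Lemma 1 | $e^z=1+z+O(z^2)$ |

**Related results.** Pauwels and Vaiter [2022] show that the derivatives of the Sinkhorn iterates converge for positive matrices. Geenens et al. [2024] prove continuous differentiability of divergence projections onto a fixed set. For recent quantitative stability results, see Duan et al. [2026] and Malavolta et al. [2026].

## 3 Analyzing the Sinkhorn map

### 3.1 Marginals control entries

Signs take values in $\{-1,0,1\}$.

**Lemma 1.** *If $X\in\mathbb R^{\mathfrak P}$ has the same entrywise signs as some $v\in V$, then $\|X\|_\infty\le\frac12\|AX\|_1$. In particular, any two scalings $Q,Q'$ of the same matrix satisfy*
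$$
\|Q'-Q\|_\infty\le\tfrac12\|AQ'-AQ\|_1. \tag{1}
$$

Thus the sensitivity of a plan to the priors is bounded independently of $M$, $\lambda$ and the dimensions.

The idea behind the lemma is old. It is a bipartite form of the *no-gain property* of resistor networks, by which no edge carries more than the total injected current [Wolaver, 1970]. Related sign arguments prove uniqueness of scalings [Pukelsheim, 2014]. Our contribution is to derive smoothness from it.

The lemma also gives a quick proof of the classical fact that $\Phi$ is well defined. The other ingredient is the standard entropy descent argument [Csiszár, 1975, Idel, 2016].

**Proposition 2.** *For $K\in\mathcal M$ and $q\in\mathfrak D$, exactly one scaling of $K$ has marginals $q$, and Sinkhorn scaling of $K$ converges to it.*

Conversely, the marginals of any scaling lie in $\mathfrak D$ by definition. Hence $\mathfrak D$ is the set of marginals for which the pattern is exactly scalable. This is the domain used by Wang et al. [2020], following Rothblum and Schneider [1989]. They take Proposition 2 as known, and we prove it only to be self-contained.

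### 3.2 Smoothness in the common ground

**Theorem 3** (Wang et al., 2020)**.** *For every pattern $\mathfrak P$ and every $\lambda>0$, the map $\Phi:\mathcal M\times\mathfrak D\to\mathcal M$ is $C^\infty$.*

For the full pattern, every pair of positive probability vectors lies in $\mathfrak D$, as the marginals of $(r_ic_j)$. The version for positive matrices and positive priors therefore follows by restriction.

To prove the theorem, we perturb the common ground of a plan $P$ and try $Pe^Z$ as the new plan, where $Z$ solves a linear system. This trial matrix is an exact scaling of the perturbed matrix, and its marginals are wrong only to second order. By (1), its entries are also wrong only to second order.

The linear system is the familiar one from implicit differentiation and from Newton's method for scaling [Brauer et al., 2017]. We pass from one derivative to all derivatives by the usual induction that ends textbook proofs of the inverse function theorem.

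The same computation gives the gradient, together with an error bound for perturbations of any size.

**Corollary 4.** *Let $P=\Phi(M,q)$. For $H\in\mathbb R^{\mathfrak P}$ and $d\in W$, there is a unique $Z\in H+V$ with $A(PZ)=d$.*

1. *If $H=\lambda\,\delta M/M$, then $PZ$ is the derivative of $\Phi$ at $(M,q)$ in the direction $(\delta M,d)$.*
2. *If $H=\lambda\log(M'/M)$ with $M'\in\mathcal M$, and $q+d\in\mathfrak D$, then*
$$
\|\Phi(M',q+d)-P-PZ\|_\infty\le 2\,\|P(e^Z-1-Z)\|_1 .
$$

An agent can evaluate this bound from the old plan and the linear correction, without computing the new plan.

## 4 Conclusions

The difference between two scalings of a matrix has the signs of a matrix $(a_i+b_j)$, and is therefore controlled by its marginals. This one fact gives uniqueness of the optimal plan, solvability of the linearized problem, and the remainder estimate that proves differentiability. Positive, sparse and disconnected patterns are all handled by the same argument.

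# Supplementary Text

## A Proofs

### A.1 Proof of Lemma 1

Write $v_{ij}=a_i+b_j$ and fix $(k,l)\in\mathfrak P$. After adding a constant to $a$ and subtracting it from $b$, we may assume $a_k=b_l$.

The number $\operatorname{sgn}a_i+\operatorname{sgn}b_j$ is either zero or has the sign of $a_i+b_j$. Hence every term of the sum below is non-negative, and its $(k,l)$ term equals $2|X_{kl}|$. Therefore
$$
2|X_{kl}|\le\sum_{(i,j)\in\mathfrak P}X_{ij}(\operatorname{sgn}a_i+\operatorname{sgn}b_j)=\big\langle AX,(\operatorname{sgn}a,\operatorname{sgn}b)\big\rangle\le\|AX\|_1 .
$$

For (1), write $Q'=Qe^v$ with $v\in V$. Then $Q'-Q=Q(e^v-1)$ has the signs of $v$. ∎

### A.2 Proof of Proposition 2

Uniqueness follows from (1).

Choose $B\in\mathcal M$ with $AB=q=(\mathbf r,\mathbf c)$, and let $s$ be the sum of its entries. Let $Q_t$ be the matrix obtained from $K$ after $t\ge1$ normalizations. It is a scaling of $K$ whose entries sum to $s$, so every term of
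$$
g_t=\sum_{(i,j)\in\mathfrak P}B_{ij}\log\frac{s}{(Q_t)_{ij}}
$$
is non-negative. Suppose the next step normalizes rows. Then $Q_t$ has column sums $\mathbf c$ and some row sums $\mathbf r'$. Using $\log x\ge2(1-x^{-1/2})$ and $\sum r_i=\sum r_i'$, we get
$$
g_t-g_{t+1}=\sum_i r_i\log\frac{r_i}{r_i'}\ \ge\ \sum_i\Big(\sqrt{r_i}-\sqrt{r'_i}\Big)^2 .
$$
Column steps are symmetric. Thus $g_t$ is non-increasing and bounded below, so its decrements tend to zero and $AQ_t\to q$.

By (1), the sequence $Q_t$ is Cauchy. Its limit $P$ satisfies $AP=q$. Each term of $g_t$ is at most $g_1$, so $P$ is positive on $\mathfrak P$. Finally, $\log(P/K)=\lim\log(Q_t/K)$ lies in the closed subspace $V$, so $P$ is a scaling of $K$. ∎

### A.3 Proof of Theorem 3

For $(\theta,q)\in\mathbb R^{\mathfrak P}\times\mathfrak D$, let $F(\theta,q)$ be the scaling of $e^\theta$ with marginals $q$. Since $\Phi(M,q)=F(\lambda\log M,q)$, it suffices to show that $F$ is smooth.

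**The linear correction.** For $P\in\mathcal M$, define the linear map $T_P:V\to W$ by $T_Pv=A(Pv)$. As $Pv$ has the signs of $v$, Lemma 1 shows that $T_P$ is injective. It is therefore invertible, since $\dim V=\dim W$. For $H\in\mathbb R^{\mathfrak P}$ and $d\in W$, set
$$
Z=Z_P(H,d)=H+T_P^{-1}\big(d-A(PH)\big). \tag{2}
$$
This is the unique $Z\in H+V$ with $A(PZ)=d$. It is linear in $(H,d)$, and smooth in $P$ by Cramer's rule.

**The first derivative.** Let $P=F(\theta,q)$ and $q+d\in\mathfrak D$. Write
$$
Pe^Z=P+PZ+R,\qquad R=P(e^Z-1-Z).
$$
Since $Z\in H+V$, the matrix $Pe^Z$ is a scaling of $e^{\theta+H}$. Its marginals are $q+d+AR$. Comparing it with $F(\theta+H,q+d)$ by (1) gives
$$
\|F(\theta+H,q+d)-P-PZ\|_\infty\le\tfrac12\|AR\|_1+\|R\|_\infty\le2\|R\|_1. \tag{3}
$$
The right side is $O(\|(H,d)\|^2)$ as $(H,d)\to0$. Hence $F$ is differentiable and $DF=G\circ F$, where $G(P)$ is the linear map $(H,d)\mapsto PZ_P(H,d)$.

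**Higher derivatives.** The map $G$ is smooth on $\mathcal M$, and $F$ is continuous because it is differentiable. If $F$ is $C^k$, then so is $DF=G\circ F$, and thus $F$ is $C^{k+1}$. By induction, $F$ is $C^\infty$. ∎

### A.4 The gradient: proof of Corollary 4

The matrix $Z$ is given by (2). Part 1 follows from $DF=G\circ F$ and the chain rule for $\theta=\lambda\log M$. Part 2 is (3) with $\theta+H=\lambda\log M'$. ∎
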